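\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\hMV}{\widehat{\mathrm{MV}}}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1.}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Short Regret Analysis for Risk--Averse Multi--armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean--variance bandit, the learner competes with the arm that best balances return against variability. Sani, Lazaric and Munos bounded the pseudo--regret of their \textsl{MV-LCB} algorithm by building confidence intervals for the mean and the variance of every arm. In this paper we give a shorter proof that builds no such intervals. Its only probabilistic step is a one--sided bounded differences inequality, applied to the quantity that the algorithm actually compares. We obtain the original high--probability bound with two of its terms deleted, and a correspondingly smaller bound in expectation. The same step also yields a worst--case bound for their second algorithm, \textsl{ExpExp}.
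\end{abstract}

\section{Introduction}\label{s:intro}

A multi--armed bandit models a learner who repeatedly chooses one of several actions and sees only the reward of the action chosen. The classical goal is a large average reward. When the rewards are the outcomes of patients or the returns of an investment, their spread matters as well. Sani, Lazaric and Munos~\cite{sani} formalized this concern using the mean--variance criterion of Markowitz~\cite{markowitz}. Their main result \cite[Theorem~1]{sani} bounds the pseudo--regret of an index algorithm, \textsl{MV-LCB}, both with high probability and in expectation.

Algorithms of this kind have been analyzed following the pattern of \textsl{UCB}~\cite{auer}: first locate each arm within a confidence interval, then deduce how the indices compare. The proof in~\cite{sani} combines an interval for the mean with an interval for the variance taken from~\cite{antos}. Zimin et al.~\cite{zimin} extend that proof to other functions of the mean and the variance. Vakili and Zhao~\cite{vakili} prove upper and lower tail bounds for the empirical mean--variance of one arm and obtain a logarithmic bound on the expected true regret. Hu et al.~\cite{hu} treat sub--Gaussian arms with a different index, and Cassel et al.~\cite{cassel} treat general criteria through the concentration of each arm's empirical distribution.

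In this paper we prove the theorem of~\cite{sani}, for the same algorithm and under the same assumptions, by bounding directly the probability that two indices are in the wrong order. Each ingredient has a precedent. Freezing a suboptimal arm at a fixed sample size is standard \cite[Chapter~7]{ls}. Applying a single inequality to the difference of two empirical means is standard for explore--then--commit \cite[Chapter~6]{ls}, and Kalvit and Zeevi \cite[Appendix~E]{kalvit} do so for two--armed \textsl{UCB1}; theirs is the closest argument we know. Hou et al.\ \cite[Lemma~6]{hou}, among others, apply McDiarmid's inequality~\cite{mcdiarmid} to a sample variance. Centering the regret at the mean of the best arm appears in \cite[Lemma~2]{vakili}. Our contribution is to combine these ideas so that neither the mean nor the variance of any arm has to be controlled on its own.

Section~\ref{s:setting} sets up the problem, Section~\ref{s:lcb} treats \textsl{MV-LCB}, and Section~\ref{s:ee} treats \textsl{ExpExp}. Section~\ref{s:discussion} compares the argument with earlier ones and Section~\ref{s:conclusions} concludes. The proof of the main theorem occupies Appendices~\ref{app:regret} and~\ref{app:lcb}.

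\section{The Mean--Variance Bandit}\label{s:setting}

There are $K$ arms and $n$ rounds. Arm $i$ has a distribution on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. Its $k$-th pull returns a sample $X_{i,k}$ from that distribution, and the variables $(X_{i,k})_{i\le K,\,k\ge1}$ are independent. We write $T_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds.

\begin{definition}
For a risk tolerance $\rho\ge0$, the mean--variance of arm $i$ and its estimate from $s\geq 1$ samples are
\[
\MV_i=\sigma_i^2-\rho\mu_i,\qquad
\hMV_{i,s}=\frac1s\sum_{k=1}^s(X_{i,k}-\hat\mu_{i,s})^2-\rho\hat\mu_{i,s},
\qquad\text{where }\ \hat\mu_{i,s}=\frac1s\sum_{k=1}^sX_{i,k}.
\]
\end{definition}

Let $i^*$ minimize $\MV_i$, and put $\Delta_i=\MV_i-\MV_{i^*}$ and $\Gamma_{i,j}=\mu_i-\mu_j$. Both theorems of~\cite{sani} concern the following quantity.

\begin{definition}
The pseudo--regret of an algorithm after $n$ rounds is
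\begin{equation}\label{eq:regret}
\tR_n=\frac1n\sum_{i\ne i^*}T_{i,n}\Delta_i+\frac2{n^2}\sum_{i=1}^K\sum_{j\ne i}T_{i,n}T_{j,n}\Gamma_{i,j}^2 .
\end{equation}
\end{definition}

We use one elementary fact about variances. If $Y,Y'$ are bounded and i.i.d., then
\begin{equation}\label{eq:var}
\tfrac12\E(Y-Y')^2=\Var(Y)\le\E(Y-a)^2\qquad\text{for every }a\in\mathbb R .
\end{equation}
Taking $a=1/2$ gives $\sigma_i^2\le1/4$, hence $\Delta_i\le1/4+\rho$. The second term of~\eqref{eq:regret} is itself a multiple of a variance, so~\eqref{eq:var} also gives a bound on the pseudo--regret that is linear in the numbers of pulls.

\begin{lemma}\label{l:linear}
For every run of any algorithm and every $a\in\mathbb R$,
\[
\tR_n\le\frac1n\sum_{i=1}^KT_{i,n}\big(\Delta_i+4(\mu_i-a)^2\big).
\]
In particular, $\tR_n\le5/4+\rho$.
\end{lemma}

\section{The Lower Confidence Bound Algorithm}\label{s:lcb}

\subsection{The Algorithm}

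Given a parameter $\delta$, let
\[
\eps_s=\sqrt{\frac{\log1/\delta}{2s}},\qquad B_{i,s}=\hMV_{i,s}-(5+\rho)\eps_s\quad(s\ge1),\qquad B_{i,0}=-\infty .
\]
In round $t$, \textsl{MV-LCB}~\cite{sani} pulls an arm minimizing $B_{i,T_{i,t-1}}$, with ties broken arbitrarily. Its choices depend on the estimates only through their differences, so we bound a difference.

\begin{lemma}\label{l:compare}
For every $i\ne i^*$, all integers $u,s\ge1$ and every $\delta\in(0,1)$,
\[
\Prob\Big[\hMV_{i,u}-\hMV_{i^*,s}\le\Delta_i-\frac1{4u}-(1+\rho)\sqrt{\eps_u^2+\eps_s^2}\,\Big]\le\delta .
\]
\end{lemma}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:lcb}
Suppose that $i^*$ is unique, and set
\[
b=2(5+\rho),\qquad H=\sum_{i\ne i^*}\frac1{\Delta_i}+4\sum_{i\ne i^*}\frac{\Gamma_{i^*,i}^2}{\Delta_i^2}.
\]
For $0<\delta\le1/e$, \textsl{MV-LCB} satisfies
\begin{equation}\label{eq:hp}
\tR_n\le\frac{b^2\log1/\delta}{n}\,H\qquad\text{with probability at least }1-nK\delta .
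\end{equation}
For $\delta=1/n^2$, it satisfies
\begin{equation}\label{eq:exp}
\E[\tR_n]\le\frac{2b^2\log n}{n}\,H+\Big(\frac54+\rho\Big)\frac Kn .
\end{equation}
\end{theorem}

\rem{1 (the original bound)} Let $G=\sum_{i\ne i^*}\sum_{j\ne i,i^*}\Gamma_{i,j}^2/(\Delta_i^2\Delta_j^2)$. Theorem~1 of~\cite{sani} asserts that
\begin{align*}
\tR_n&\le\frac{b^2\log1/\delta}{n}\Big(H+\frac{2b^2\log1/\delta}{n}\,G\Big)+\frac{5K}n
&&\text{with probability at least }1-6nK\delta,\\
\E[\tR_n]&\le\frac{2b^2\log n}{n}\Big(H+\frac{4b^2\log n}{n}\,G\Big)+(17+6\rho)\frac Kn
&&\text{for }\delta=1/n^2 .
\end{align*}
The first assertion is vacuous for $\delta>1/e$. Since $G\ge0$, Theorem~\ref{thm:lcb} implies both assertions, with their constants, for all values of the parameters.

\rem{2 (the index)} The proof remains valid if $5+\rho$ is replaced by $3/2+\rho$, both in the index and in $b$.

\section{The Exploration--Exploitation Algorithm}\label{s:ee}

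The second algorithm of~\cite{sani}, \textsl{ExpExp}, pulls each arm $m$ times, for an integer $1\le m\le n/K$. It spends the remaining rounds on an arm $\hat\imath$ minimizing $\hMV_{i,m}$. Its analysis needs only the two lemmas above, the second with $u=s=m$.

\begin{theorem}\label{thm:ee}
For all distributions on $[0,1]$, \textsl{ExpExp} satisfies
\[
\E[\tR_n]\le(K-1)\bigg[\Big(\frac{17}4+\rho\Big)\frac mn+\frac{1+\rho}{\sqrt{2em}}\bigg]+\frac1{4m}.
\]
In particular, if $m=(n/14)^{2/3}$, then $\E[\tR_n]\le2(1+\rho)K/n^{1/3}$.
\end{theorem}

\rem{1 (the bound)} Theorem~2 of~\cite{sani} states the bound $2K/n^{1/3}$ for this value of $m$, ignoring rounding. We recover it for $\rho=0$, the case treated in its proof. For general $\rho$, a factor growing linearly in $\rho$ is necessary. Indeed, with two arms that always return $0$ and $1$, exploration alone costs $\rho m/n=14^{-2/3}\rho/n^{1/3}$, which exceeds $2K/n^{1/3}$ once $\rho\ge24$.

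\section{Discussion}\label{s:discussion}

The proof in~\cite{sani} is not long, but three of its parts turn out to be unnecessary.

The first is the separate treatment of the variance. In~\cite{sani,zimin}, concentration of empirical moments is converted into an interval for the variance by a lemma of~\cite{antos}, which is then combined with an interval for the mean. Here the bias and the sensitivity of the whole estimate are read off one formula, eq.~\eqref{eq:pairs}. The only outside result is McDiarmid's inequality, which takes the place of Hoeffding's and has almost the same proof (Appendix~\ref{app:mcd}).

The second is the optimism argument. An analysis based on single--arm bounds, including the sharper ones of~\cite{vakili}, has to exclude two failures: the best arm may look too bad, or another arm may look too good. It must then chain these estimates with the selection rule. In our proof, the selection rule places us directly in the event of Lemma~\ref{l:compare}. One tail of one statistic suffices, and we never show that an index is a lower confidence bound.

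The third is the expansion of the products $T_{i,n}T_{j,n}$, with separate cases for pairs that do and do not contain $i^*$. Lemma~\ref{l:linear} avoids it, and the term $G$ disappears with it. This saving is already present, for the expected true regret, in~\cite{vakili}.

\section{Conclusions}\label{s:conclusions}

The pseudo--regret guarantees for \textsl{MV-LCB} and \textsl{ExpExp} both follow from the elementary relation~\eqref{eq:var} and one comparison of two samples. The argument is tailored to the setting of~\cite{sani}, and it does not replace the more general analyses in two respects.

\medskip\noindent\textbf{Unbounded rewards.} Bounded differences require bounded rewards, so the sub--Gaussian results of~\cite{vakili,hu} are not covered.

\medskip\noindent\textbf{Other measures of risk.} Lemma~\ref{l:compare} uses only that an estimate from $s$ samples has bias $O(1/s)$ and changes by $O(1/s)$ when one sample changes. Criteria without these properties, such as quantiles, call for other tools~\cite{cassel}.

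\appendix

\section{The Pseudo--Regret}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{l:linear}]
Fix the run, and let $Y=\mu_J$, where $J=i$ with probability $T_{i,n}/n$. The second term of~\eqref{eq:regret} equals $2\E(Y-Y')^2$, which is at most $4\E(Y-a)^2$ by~\eqref{eq:var}. For the last claim, take $a=1/2$ and use $\Delta_i\le1/4+\rho$.
\end{proof}

\section{\textsl{MV-LCB} Theoretical Analysis}\label{app:lcb}

We use McDiarmid's inequality~\cite{mcdiarmid} in the following form. Let $D$ be a measurable function of finitely many independent random variables, and suppose that changing only the $k$-th variable changes $D$ by at most $c_k>0$. Then, with $C=\sum_kc_k^2$ and for every $\delta\in(0,1)$,
\begin{equation}\label{eq:mcd}
\Prob\Big[D\le\E D-\sqrt{(C/2)\log1/\delta}\,\Big]\le\delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:compare}]
The identity in~\eqref{eq:var}, applied to the empirical distribution of $m$ samples of arm $j$, gives
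\begin{equation}\label{eq:pairs}
\hMV_{j,m}=\frac1{m^2}\sum_{1\le k<l\le m}(X_{j,k}-X_{j,l})^2-\frac\rho m\sum_{k=1}^mX_{j,k}.
\end{equation}
Each square lies in $[0,1]$ and has mean $2\sigma_j^2$, and each sample occurs in $m-1$ squares. So $\hMV_{j,m}$ has mean $\MV_j-\sigma_j^2/m$, and changing one sample changes it by at most $(1+\rho)/m$. Now apply~\eqref{eq:mcd} to $D=\hMV_{i,u}-\hMV_{i^*,s}$, for which $\E D\ge\Delta_i-1/(4u)$ and $C=(1+\rho)^2(1/u+1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcb}]
Fix $i\ne i^*$ and let $u=\lceil b^2\log(1/\delta)/(2\Delta_i^2)\rceil$, so that $b\eps_u\le\Delta_i$. Since $\log1/\delta\ge1$ and $b\ge2\Delta_i$, the number being rounded up exceeds $1$. Hence $u\le b^2\log(1/\delta)/\Delta_i^2$.

Suppose that $T_{i,n}>u$. When arm $i$ is chosen for the $(u+1)$-th time, we have $B_{i,u}\le B_{i^*,s}$, where $s\le n$ is the current number of pulls of $i^*$. Here $s\ge1$, because $B_{i^*,0}=-\infty$. Therefore
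\begin{align*}
\hMV_{i,u}-\hMV_{i^*,s}\le(5+\rho)(\eps_u-\eps_s)
&\le\Delta_i-(5+\rho)(\eps_u+\eps_s)\\
&\le\Delta_i-\frac1{4u}-(1+\rho)\sqrt{\eps_u^2+\eps_s^2},
\end{align*}
where the second step uses $b\eps_u\le\Delta_i$ and the third uses $\eps_u\ge1/(2u)$. By Lemma~\ref{l:compare}, this has probability at most $\delta$ for each fixed $s$, so $\Prob[T_{i,n}>u]\le n\delta$.

Thus, with probability at least $1-nK\delta$, every $i\ne i^*$ has $T_{i,n}\le b^2\log(1/\delta)/\Delta_i^2$. Lemma~\ref{l:linear} with $a=\mu_{i^*}$ then gives~\eqref{eq:hp}.

For $n\ge2$ we may take $\delta=1/n^2\le1/e$. The bound~\eqref{eq:hp} then fails with probability at most $K/n$, and $\tR_n\le5/4+\rho$ always holds. This proves~\eqref{eq:exp}. For $n=1$, the bound $\tR_n\le5/4+\rho$ alone suffices.
\end{proof}

\section{\textsl{ExpExp} Theoretical Analysis}\label{app:ee}

\begin{proof}[Proof of Theorem~\ref{thm:ee}]
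Every arm other than $\hat\imath$ is pulled $m$ times, so Lemma~\ref{l:linear} with $a=\mu_{\hat\imath}$ gives
\[
\tR_n\le\Delta_{\hat\imath}+(K-1)\Big(\frac{17}4+\rho\Big)\frac mn .
\]
Put $x_i=\Delta_i-1/(4m)$ and $c=m/(1+\rho)^2$. The event $\hat\imath=i$ implies $\hMV_{i,m}-\hMV_{i^*,m}\le0$. If $x_i>0$, then Lemma~\ref{l:compare} with $u=s=m$ and $\delta=e^{-cx_i^2}$ bounds its probability by $e^{-cx_i^2}$. Since $\max_{x>0}xe^{-cx^2}=1/\sqrt{2ec}$ and $x_{i^*}<0$,
\[
\E[\Delta_{\hat\imath}]\le\frac1{4m}+\sum_{i:\,x_i>0}x_ie^{-cx_i^2}\le\frac1{4m}+(K-1)\frac{1+\rho}{\sqrt{2em}} .
\]
This proves the first claim. If $m=(n/14)^{2/3}$, then
\[
\frac mn\le\frac{0.18}{n^{1/3}},\qquad
\frac1{\sqrt{2em}}\le\frac{1.04}{n^{1/3}},\qquad
\frac1{4m}\le\frac1{4\sqrt m}\le\frac{0.61}{n^{1/3}},
\]
and so $n^{1/3}\,\E[\tR_n]\le(K-1)(1.81+1.22\rho)+0.61\le2(1+\rho)K$.
\end{proof}

\section{The Bounded Differences Inequality}\label{app:mcd}

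For completeness, we recall the standard proof of~\eqref{eq:mcd}. Reveal the variables one at a time and write $D-\E D=\sum_kd_k$, where $d_k$ is the change in the conditional expectation of $D$ at step $k$. Given the earlier variables, $d_k$ has mean zero and, by independence, lies in an interval of length $c_k$. Its conditional log--moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of a tilted distribution on the same interval, so it is at most $c_k^2/4$ by~\eqref{eq:var}. Hence $\psi(\lambda)\le\lambda^2c_k^2/8$ for all real $\lambda$, and successive conditioning gives $\E e^{-\lambda(D-\E D)}\le e^{\lambda^2C/8}$. For $x>0$, Markov's inequality with $\lambda=4x/C$ yields $\Prob[D\le\E D-x]\le e^{-2x^2/C}$, which is~\eqref{eq:mcd}.

\end{document}
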